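# Sharing Knowledge at the Optimal Rate in Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well $T$ Reinforcement Learning tasks can be solved from $n$ logged transitions each, when their value functions share a representation. With values scaled to $[0,1]$ and effective horizon $H$, D'Eramo et al. (2020) bound the average loss by a term of order $H^2n^{-1/4}$. We prove that, for finite Bellman-complete classes, the minimax loss is of order

$$H\sqrt{C\min\{1,\beta C\}\Big(\frac dn+\frac D{nT}\Big)}$$

whenever this is below one. Here $C$ is the concentrability coefficient, $d$ and $D$ are the log-sizes of the task-specific and shared classes, and $\beta\ge 1/H$ bounds the distance between the laws of the current and next state in the data. Data drawn from the occupancy measure of a policy have $\beta=1/H$. For fixed $C$, their horizon factor is therefore $\sqrt H$, where the best previous bound had $H$ even for one task. Our guarantee also holds for all subsets of tasks simultaneously, so unrelated tasks cannot spoil the learning of related ones.

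## 1 Introduction

The promise of multi-task learning is that a representation common to many tasks has to be paid for only once. Maurer et al. (2016) made this precise for supervised learning. D'Eramo et al. (2020) brought their analysis to Multi-Task Reinforcement Learning (MTRL) by combining it with the error propagation bounds for Approximate Value Iteration (AVI) of Farahmand (2011). In the resulting guarantee, the cost of the representation vanishes as the number of tasks grows. However, the guarantee decays as $n^{-1/4}$ and is quadratic in the longest horizon. It also controls only the average over all tasks, so it cannot protect related tasks from unrelated ones.

Part of this can be repaired with single-task theory. Applied to the disjoint union of the tasks, the bound of Xie & Jiang (2020) has order $H\sqrt{C(d+D/T)/n}$. Xi & Xie (2026) recently showed that the factor $H$ is unavoidable for arbitrary offline data, and that $\sqrt H$ is attainable with a simulator. This leaves open the rate for data produced by running a policy, the joint dependence on horizon and coverage, and the effect of unrelated tasks. We make three contributions.

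1. We improve the rate above by the factor $\sqrt{\min\{1,\beta C\}}$. We need no simulator, no model class and no function class for the variance. To our knowledge, this is new already for $T=1$.
2. We give one estimator that satisfies this bound for every group of tasks at once. A group that shares a representation obtains essentially the rate it would have if it were identified in advance and trained alone.
3. We prove a lower bound that matches up to a universal constant in all the parameters. When $d\ge\ln T$, the match extends to tasks with different horizons, coverage and data.

All proofs are in Appendix A.

## 2 Preliminaries

Task $t\in[T]$ is a Markov Decision Process (MDP) with a standard Borel state space, a finite action set, a discount factor $\gamma_t\in[0,1)$ and horizon $H_t=1/(1-\gamma_t)$. Rewards lie in $[0,1-\gamma_t]$, so values lie in $[0,1]$. For rewards in $[0,R_{\max}]$, every loss is multiplied by $R_{\max}H_t$. We drop the index $t$ when discussing one task. The letter $c$ denotes a universal constant that may change between occurrences.

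For each task we observe $n$ i.i.d. transitions $z_{ti}$ of the form $z=(x,r,s')$, with $x=(s,a)\sim\nu_t$. The datasets are independent. For a function $q$ of $x$ with values in $[0,1]$, let

$$V_q(s)=\max_aq(s,a),\qquad y_q(z)=r+\gamma V_q(s'),\qquad \mathcal T^*q(x)=\mathbb E[y_q\mid x].$$

The *Bellman residual* of $q$ is $b_q=\mathcal T^*q-q$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under $\nu$. As in D'Eramo et al. (2020), the loss of a policy is

$$L(\pi)=\|Q^*-Q^\pi\|_{1,\rho},$$

where $\rho$ is a distribution over state-action pairs.

Let $P^\pi$ be the state-action kernel of a stationary policy $\pi$, and let $\rho^\pi=(1-\gamma)\sum_{k\ge0}\gamma^k\rho(P^\pi)^k$ be its occupancy measure. The concentrability coefficients are

$$C=\sup_\pi\Big\|\frac{\mathrm d\rho^\pi}{\mathrm d\nu}\Big\|_\infty,\qquad \chi=\sup_\pi\Big\|\frac{\mathrm d\rho^\pi}{\mathrm d\nu}\Big\|_2^2 .$$

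They satisfy $1\le\chi\le C$, and we assume $\chi<\infty$.

The *drift* of the data is the total variation distance between the laws of $s$ and $s'$. The learner is given an upper bound $\beta\in[1-\gamma,1]$ on the drift. This is no restriction, since $\beta=1$ is always valid. Much smaller values are often known in advance:

- If $\nu$ is the discounted occupancy of any policy, from any initial law $\mu_0$, then $\mathrm{law}(s)=(1-\gamma)\mu_0+\gamma\,\mathrm{law}(s')$. Hence $\beta=1/H$ is valid.
- If $\nu$ is the stationary distribution of a policy, the drift is zero.
- If $\nu$ is the law of a uniformly chosen step of an episode of length $\ell$, the drift is at most $1/\ell$.

These bounds are preserved under mixtures. Finally, we set

$$\Gamma_t=\min\{\chi_t,\ \beta_tC_t^2\},\qquad \|v\|_{(t)}^2=\max\big\{\|v\|_{2}^2,\ \|v\|_{1}^2/\beta_t\big\},$$

with norms under $\nu_t$. For $\beta_t=1$ these are $\chi_t$ and $\|v\|_2^2$.

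## 3 Theoretical analysis

### 3.1 Multi-task representation learning

We use the architecture of D'Eramo et al. (2020). Input maps $w\in\mathcal W$ send the state-action pairs of the tasks to $\mathbb R^J$, representations $h\in\mathcal H$ send $\mathbb R^J$ to $\mathbb R^{J'}$, and heads $f\in\mathcal F$ send $\mathbb R^{J'}$ to $[0,1]$. A *group* is a nonempty set $U\subseteq[T]$, and its hypothesis class is

$$\mathcal Q_U=\{(f_t\circ h\circ w_t)_{t\in U}:\ f_t\in\mathcal F,\ h\in\mathcal H,\ w_t\in\mathcal W\}.$$

Our estimator, defined in Section 4, returns functions $\hat Q_1,\dots,\hat Q_T$. We write $L_t$ for the loss of the greedy policy of $\hat Q_t$. There are two modes.

- In *joint* mode, the output belongs to $\mathcal Q_{[T]}$, and the only *covered* group is $[T]$.
- In *sequential* mode, each $\hat Q_t$ has the form $f\circ h\circ w$, with $h$ allowed to depend on $t$, and every group is covered.

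The approximation error of a group is

$$\varepsilon_U=\inf_{\mathbf q\in\mathcal Q_U}\frac1{|U|}\sum_{t\in U}\|q_t-\mathcal T_t^*q_t\|_{(t)}^2+\inf_{\mathbf g\in\mathcal Q_U}\frac1{|U|}\sum_{t\in U}\|g_t-\mathcal T_t^*\hat Q_t\|_{(t)}^2 .$$

For finite classes, $\varepsilon_U=0$ in each of the following cases.

- The mode is joint and $\mathcal Q_{[T]}$ is *Bellman complete*, that is, closed under $(\mathcal T_1^*,\dots,\mathcal T_T^*)$.
- The group $U$ *shares a representation*: there is $h^*\in\mathcal H$ such that, for each $t\in U$, the operator $\mathcal T_t^*$ maps every $f\circ h\circ w$ to some $f'\circ h^*\circ w'$.

In both cases the second infimum is zero by definition. The first is zero because exact value iteration stays in the finite set $\mathcal Q_U$ and converges to $(Q_t^*)_{t\in U}$.

### 3.2 Multi-task performance bound

We first recall the result to be improved. It is not used in our proofs.

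**Theorem 1** (Theorem 2 of D'Eramo et al., 2020). *Let $Q_{t,0},\dots,Q_{t,K}$ be AVI iterates with values in $[0,1]$, and let $\varepsilon_{\mathrm{avg},k}=\frac1T\sum_t\|Q_{t,k+1}-\mathcal T_t^*Q_{t,k}\|_2^2$. With $\gamma=\max_t\gamma_t$ and $H=\max_tH_t$, the average loss of the last greedy policies is at most*

$$2\gamma H^2\Big[\inf_{r\in[0,1]}\Big(C_{\mathrm{VI}}(K;r)\sum_{k<K}\alpha_k^{2r}\varepsilon_{\mathrm{avg},k}\Big)^{1/2}+2H\gamma^KR_{\max,\mathrm{avg}}\Big].$$

*Here $\alpha_k=(1-\gamma)\gamma^{K-k-1}/(1-\gamma^{K+1})$, $C_{\mathrm{VI}}$ is the largest concentrability coefficient of the tasks in the sense of Farahmand (2011), and $R_{\max,\mathrm{avg}}$ is the average reward bound.*

Their Theorem 3 bounds $\varepsilon_{\mathrm{avg},k}$ by an approximation error plus terms of order $n^{-1/2}$ and $(nT)^{-1/2}$. The loss is thus of order $H^2n^{-1/4}$, and the representation contributes $H^2(nT)^{-1/4}$.

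Our main result is the following. For $\delta\in(0,1)$, let $\Lambda_U=\ln\big(\frac2\delta\binom T{|U|}\big)$.

**Theorem 2.** *Let $|\mathcal W||\mathcal F|\le2^d$ with $d\ge1$, and let $|\mathcal H|\le2^D$. In either mode, with probability at least $1-\delta$, every covered group $U$ satisfies*

$$\sum_{t\in U}\frac{L_t^2}{H_t^2\Gamma_t}\le c\Big(|U|\,\varepsilon_U+\frac{d|U|+D+\Lambda_U}{n}\Big).\tag{1}$$

*In particular,*

$$\frac1{|U|}\sum_{t\in U}L_t\le c\Big(\frac1{|U|}\sum_{t\in U}H_t^2\Gamma_t\Big)^{1/2}\Big(\varepsilon_U+\frac dn+\frac{D+\Lambda_U}{n|U|}\Big)^{1/2}.\tag{2}$$

*The estimator does not use $\delta$, $\nu_t$, $\rho_t$ or the concentrability coefficients.*

**Remarks.** If $\beta_t=1/H_t$, then $H_t^2\Gamma_t\le H_tC_t\min\{H_t,C_t\}$, which gives the factor $\sqrt H$. Horizons and coverage enter (2) through an average instead of a maximum.

For a group that shares a representation, (2) has no approximation error, whatever the other tasks are. The price of not knowing the group is at most an additive $\ln(eT/|U|)$ in $d$. Taking $U=\{t\}$ shows that each task also keeps its single-task guarantee, with complexity $d+D+\ln(T/\delta)$.

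Using $\beta<1$ does not worsen the horizon dependence under misspecification. Indeed, $\Gamma_t\|v\|_{(t)}^2\le C_t^2\|v\|_2^2$.

Neural networks with bounded inputs and weights and Lipschitz activations are handled by discretizing the weights. Since $\mathcal T^*_t$ is non-expansive in the uniform norm, a uniform discretization error $\zeta$ replaces $\varepsilon_U$ by at most $c(\varepsilon_U+\zeta^2\max_tH_t)$. Up to logarithmic factors, $d$ and $D$ are then the numbers of task-specific and shared weights.

### 3.3 Multi-task residual bound

Theorem 2 comes from controlling the Bellman residual in two norms at once. Define

$$\Psi(q)=\max\big\{\|b_q\|_2^2,\ \min\{\|b_q\|_1,\beta\}^2/\beta\big\}.$$

The estimator takes as input a countable family of *candidates* $\theta=(U_\theta,(q_{\theta,t})_{t\in U_\theta})$. Each $U_\theta$ is a covered group, each $q_{\theta,t}$ has values in $[0,1]$, and every task belongs to some $U_\theta$. The candidates have weights $p(\theta)>0$ with $\sum_\theta p(\theta)\le1$.

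**Theorem 3.** *With probability at least $1-\delta$, for all candidates $\theta,\theta'$ with $U_\theta=U_{\theta'}=U$,*

$$\sum_{t\in U}\Psi_t(\hat Q_t)\le c\sum_{t\in U}\Big(\|q_{\theta,t}-\mathcal T_t^*q_{\theta,t}\|_{(t)}^2+\|q_{\theta',t}-\mathcal T_t^*\hat Q_t\|_{(t)}^2\Big)+\frac cn\Big(|U|+\ln\frac{2}{\delta\,p(\theta)p(\theta')}\Big).$$

Two lemmas explain the definition of $\Psi$. The first turns residuals into losses, by the telescoping argument of Xie & Jiang (2020).

**Lemma 4.** *The greedy policy $\pi$ of any $q$ with values in $[0,1]$ satisfies $L(\pi)\le2H\sqrt{\Gamma\,\Psi(q)}$.*

The second shows that small drift forces small average noise. It is a law of total variance (Sobel, 1982; Azar et al., 2013). A version for occupancy measures is Equation (14) of Xi & Xie (2026).

**Lemma 5.** *Every $q$ with values in $[0,1]$ satisfies $\mathbb E\,(y_q-q(x))^2\le2\beta+2\|b_q\|_1$.*

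The usual least-squares bounds depend on the largest conditional variance, which can be of order one even when $\beta$ is small. A test that uses only the sign of the residual depends on the average variance. It therefore controls $\|b_q\|_1$ more accurately, by a factor $\sqrt\beta$.

Theorem 3 also applies to the infinite classes of D'Eramo et al. (2020), which we take countable to avoid measurability questions. For $Y\subseteq\mathbb R^k$, let $G(Y)=\mathbb E\sup_{y\in Y}\langle\boldsymbol\xi,y\rangle$ with $\boldsymbol\xi$ standard Gaussian. Let $\mathfrak g_U>0$ be known numbers such that, for all inputs $x_{ti}$,

$$G\big(\{(q_t(x_{ti}))_{t\in U,\,i\le n}:\mathbf q\in\mathcal Q_U\}\big)\le n|U|\,\mathfrak g_U .$$

**Corollary 6.** *Suppose that each task has at most $A$ actions and $2n$ transitions, and set $\beta_t=1$. In either mode, the candidates can be chosen so that, with probability at least $1-\delta$, every covered group satisfies*

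$$\frac1{|U|}\sum_{t\in U}\|\hat Q_t-\mathcal T_t^*\hat Q_t\|_2^2\le c\,\mathcal E_U,\qquad \frac1{|U|}\sum_{t\in U}L_t\le c\Big(\frac{\mathcal E_U}{|U|}\sum_{t\in U}H_t^2\chi_t\Big)^{1/2},$$

*where $\mathcal E_U=\varepsilon_U+A\mathfrak g_U+1/n+\sqrt{\Lambda_U/(n|U|)}$.*

**Remarks.** The proof of Theorem 3 of D'Eramo et al. (2020) shows that its four complexity terms, maximized over the inputs, give a valid $\mathfrak g_{[T]}$. With that same complexity measure, Corollary 6 removes a factor $H$ and covers all groups, at the price of the factor $A$.

Regression is the case of one action and $\gamma_t=0$, with labels as rewards. The first inequality then extends their Theorem 3 for the squared error to all groups, up to a constant factor and the term $1/n$.

### 3.4 Multi-task lower bound

Fix integers $n,T,d\ge1$ and $D\ge0$, and numbers $\gamma_t\in[\frac12,1)$, $\beta_t\in[1-\gamma_t,1]$ and $\bar C_t\ge64$. A problem is *admissible* if $|\mathcal W||\mathcal F|\le2^d$, $|\mathcal H|\le2^D$, the group $[T]$ shares a representation, and task $t$ has discount $\gamma_t$, drift at most $\beta_t$ and $C_t\le\bar C_t$. Define

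$$a_t=H_t\sqrt{\frac{\bar C_t\min\{1,\beta_t\bar C_t\}}n},\qquad \mathcal R=\max_{D_t\ge0,\ \sum_tD_t\le D}\ \frac1T\sum_{t=1}^T\min\big\{1,\ a_t\sqrt{d+D_t}\big\}.$$

**Theorem 7.**

*(a) There is a finite family of admissible problems, with common classes and common $\nu_t,\rho_t$, such that every learner has expected average loss at least $\mathcal R/c$ on some member. The learner may know the family and may return randomized, history-dependent policies. Whenever $\beta_t=1-\gamma_t$, the distribution $\nu_t$ equals $\rho_t^\pi$ for a fixed behavior policy $\pi$.*

*(b) If $d\ge\ln T$, or if all the $a_t$ are equal, the sequential estimator has expected average loss at most $c\mathcal R$ on every admissible problem.*

**Remarks.** If $a_t=a$ for all $t$, then $\mathcal R=\min\{1,a\sqrt{d+D/T}\}$, which is the rate in the abstract. If $a_t\sqrt{d+D}\le1$ for all $t$, then $\mathcal R$ is of order

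$$\sqrt d\cdot\frac1T\sum_ta_t+\sqrt{\frac DT}\cdot\Big(\frac1T\sum_ta_t^2\Big)^{1/2}.$$

The task-specific layers are thus charged the mean difficulty of the tasks, and the shared layers their root mean square.

### 3.5 Discussion

The table compares the bounds for tasks with equal parameters and no approximation error. We write $m=d+D/T$ and ignore the differences between concentrability coefficients.

| Result | Average loss | Type |
|---|---|---|
| D'Eramo et al. (2020) | $H^2\sqrt C\,n^{-1/4}$, with class-dependent constants | upper |
| Xie & Jiang (2020), on the union of the tasks | $H\sqrt{Cm/n}$ | upper |
| Xi & Xie (2026), for $T=m=1$, $C\le6$, arbitrary data | $H/\sqrt n$ | lower |
| This paper, drift at most $\beta$ | $H\sqrt{C\min\{1,\beta C\}\,m/n}$ | both |
| This paper, occupancy data | $\sqrt{HC\min\{H,C\}\,m/n}$ | both |

For occupancy data the rate changes form at $C\approx H$. Below this threshold the sample complexity is linear in $H$ and quadratic in $C$. Above it the two exponents are exchanged.

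The results have limits. The estimator is not AVI, and we do not claim that it is computationally efficient. Some change of algorithm is necessary, since the factor $H^2$ is tight for the last iterate of Fitted $Q$-Iteration (Xi & Xie, 2026). The first term of $\varepsilon_U$ is standard for residual methods, but has no counterpart in Theorem 1. Transitions are assumed independent. Finally, Theorem 7 concerns the worst classes of given sizes, and a particular class may be easier.

## 4 Sharing representations

The estimator samples a candidate that is hard to refute, and passes what it has learned on to the next task.

**Scores.** Let $q,g$ be functions on one task, and put $\xi=y_q(z)-q(x)$ and $u=g(x)-q(x)$. The evidence that $g$ gives against $q$ is measured by

$$\ell_0(q,g;z)=2u\xi-u^2,\qquad \ell_k(q,g;z)=\lambda_k\,\mathrm{sgn}(u)\,\xi-3\beta\lambda_k^2\quad(k\ge1),$$

where $\lambda_k=\min\{1/4,\ k/\sqrt{n\beta}\}$. The score $\ell_0$ is the usual difference of squared errors. The others are sign tests of different strengths.

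**Tests.** A *test* $\omega=(\theta',\mathbf k)$ consists of a candidate $\theta'$ and integers $k_t\ge0$ for $t\in U_{\theta'}$. Its group is $U_{\theta'}$, and its weight is $v(\omega)=p(\theta')\prod_t2^{-k_t-1}$. These weights sum to at most one.

**Rounds.** Joint mode has one round, $I_1=[T]$. Sequential mode has $T$ rounds, $I_j=\{j\}$. A candidate or test is *awake* in round $j$ if its group contains $I_j$. Start from $p_1=p$ and $v_1=v$, and do the following in round $j$.

1. Let $\bar p_j$ and $\bar v_j$ be the probability distributions obtained by normalizing $p_j$ and $v_j$ over the awake candidates and tests.
2. For awake $\theta$ and $\omega=(\theta',\mathbf k)$, compute
$$E_j(\theta,\omega)=\exp\sum_{t\in I_j}\sum_{i=1}^n\ell_{k_t}(q_{\theta,t},q_{\theta',t};z_{ti}),$$
$$Z_j(\theta)=\sum_\omega\bar v_j(\omega)E_j(\theta,\omega),\qquad N_j=\sum_\theta\frac{\bar p_j(\theta)}{Z_j(\theta)}.$$
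3. Draw $\hat\theta_j=\theta$ with probability $\bar p_j(\theta)/(N_jZ_j(\theta))$. Output $\hat Q_t=q_{\hat\theta_j,t}$ for $t\in I_j$.
4. Leave the sleeping weights unchanged, and update the awake ones by
$$p_{j+1}(\theta)=\frac{p_j(\theta)}{N_jZ_j(\theta)},\qquad v_{j+1}(\omega)=v_j(\omega)\frac{E_j(\hat\theta_j,\omega)}{Z_j(\hat\theta_j)}.$$

The scores are uniformly bounded, so all these sums are finite and positive.

**Finite classes.** In Theorem 2, the candidates are all pairs $(U,\mathbf q)$ with $U$ covered and $\mathbf q\in\mathcal Q_U$. Their weights are $\varpi_U/|\mathcal Q_U|$, where $\varpi_U=\frac12\binom T{|U|}^{-2}$. This is allowed because $\sum_U\varpi_U\le\frac12\sum_{k=1}^T\binom Tk^{-1}\le1$.

## 5 Related works

In supervised learning, the analysis of Maurer et al. (2016) was refined by Tripuraneni et al. (2020), and fast rates were obtained by Watkins et al. (2023) and Zhang et al. (2024). The form $d/n+D/(nT)$ is known from this line of work. In MTRL, Lu et al. (2022) study general representations with online exploration, Ishfaq et al. (2024) study offline low-rank models, and Kausthubh & Bharadwaj (2025) study multi-task Fitted $Q$-Iteration. Protection against unrelated tasks was obtained for finite MDPs by Brunskill & Li (2013), and for linear representations with a small fraction of outliers by Tian et al. (2023).

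For a single task, residual minimization with an auxiliary function goes back to Antos et al. (2008), and was analyzed by Chen & Jiang (2019) and Xie & Jiang (2020). Sharp offline horizon bounds are known for tabular problems (Ren et al., 2021) and with a model class (Wang et al., 2024). Under Bellman completeness alone, coverage of all policies cannot be weakened to coverage of an optimal one (Liu et al., 2026). The closest work to ours is Xi & Xie (2026). Our lower bound uses their decision states with hidden exit rates, and hidden partitions of this kind also appear in Foster et al. (2022). We add a gate state that controls coverage and drift, and that makes the data an occupancy measure.

The estimator combines three earlier ideas. Sign tests for $L_1$ estimation come from Yatracos (1985), and related tests of Bellman residuals appear in Zanette & Wainwright (2022) and Patterson et al. (2023). Dividing a prior by an average over auxiliary functions is the posterior of Dann et al. (2021), used offline by Nguyen-Tang & Arora (2023). Updating only the awake weights is the specialist method of Freund et al. (1997), which Koolen et al. (2012) applied to online multi-task prediction.

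## 6 Conclusion

We have found the minimax loss of offline MTRL with a shared representation, for finite complete classes under concentrability. The drift of the data decides the dependence on the horizon, and well-covering data produced by a policy achieve the horizon dependence of a simulator. The benefit of sharing is available to every group of related tasks, without knowing the groups. Whether these guarantees can be reached efficiently with a regression oracle remains open.

## A Proofs

### A.1 Performance bounds

**Proof of Lemma 4.** Let $\mathcal T^{\pi'}$ be the Bellman operator of a stationary policy $\pi'$. Then

$$Q^{\pi'}-q=\sum_{k\ge0}(\gamma P^{\pi'})^k(\mathcal T^{\pi'}q-q).$$

The greedy policy has $\mathcal T^\pi q-q=b_q$, and an optimal policy has $\mathcal T^{\pi^*}q-q\le b_q$. Subtracting the two identities and integrating against $\rho$ gives

$$L(\pi)\le H\int|b_q|\,\mathrm d(\rho^{\pi^*}+\rho^\pi)\le2H\min\{\sqrt\chi\,\|b_q\|_2,\ C\|b_q\|_1\}.$$

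The first bound is at most $2H\sqrt{\chi\Psi(q)}$. Since also $L(\pi)\le1\le HC\beta$, the second gives

$$L(\pi)\le2HC\min\{\|b_q\|_1,\beta\}\le2H\sqrt{\beta C^2\Psi(q)}.\qquad\square$$

**Proof of Theorem 2.** We have $|\mathcal Q_U|\le2^{D+d|U|}$. Every candidate with group $U$ therefore satisfies $\ln(1/p(\theta))\le D+d|U|+2\Lambda_U$. On the event of Theorem 3, choose $\theta$ and $\theta'$ attaining the two infima in $\varepsilon_U$. Lemma 4 then gives (1), and the Cauchy–Schwarz inequality gives (2). $\square$

### A.2 Residual bounds

**Proof of Lemma 5.** Since $r\ge0$, we have $0\le1-y_q\le(1-\gamma)+\gamma(1-V_q(s'))$. By convexity of the square,

$$(1-y_q)^2\le1-\gamma+(1-V_q(s'))^2.$$

The function $(1-V_q)^2$ has values in $[0,1]$, and $0\le1-V_q(s)\le1-q(x)$. The bound on the drift thus gives

$$\mathbb E(1-y_q)^2\le1-\gamma+\beta+\mathbb E(1-V_q(s))^2\le2\beta+\mathbb E(1-q(x))^2.$$

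Now take expectations in the identity

$$(y_q-q)^2=(1-y_q)^2-(1-q)^2+2(1-q)(y_q-q).$$

The last term has mean $2\,\mathbb E[(1-q)b_q]\le2\|b_q\|_1$. $\square$

The next lemma says that no score refutes a function with a small residual, while some score refutes a function with a large one.

**Lemma 8.** *Fix a task $t$ and functions $q,g$ with values in $[0,1]$. Write $\ell_k=\ell_k(q,g;z)$ and $\Delta=g-\mathcal T^*q$.*

*(a) For every $k\ge0$, $\ \ln\mathbb E\,e^{\ell_k}\le7\|b_q\|_{(t)}^2$.*

*(b) For some $k\ge0$,*

$$-n\ln\mathbb E\,e^{-\ell_k}-2(k+1)\ln2\ \ge\ \frac{n\Psi(q)}{600}-12n\|\Delta\|_{(t)}^2-4.$$

*Proof.* Write $b=b_q$. Then $u=b+\Delta$, $\mathbb E[\xi\mid x]=b$, and $|b|,|\Delta|,|\xi|\le1$.

*The score $\ell_0$.* Given $x$, the variable $\xi$ lies in an interval of length one. Hoeffding's lemma gives $\mathbb E[e^{\pm2u\xi}\mid x]\le e^{\pm2ub+u^2/2}$. Hence

$$\mathbb E[e^{\ell_0}\mid x]\le e^{2ub-u^2/2}\le e^{2b^2}\le1+7b^2,$$

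which proves (a) for $k=0$. For $e^{-\ell_0}$, the exponent is

$$-2ub+\tfrac32u^2=-\tfrac12b^2+b\Delta+\tfrac32\Delta^2\le-\tfrac14b^2+\tfrac52\Delta^2.$$

For $v,v'\ge0$ we have $e^{v'-v}\le e^{-v}+e^{v'}-1$. It follows that $\mathbb E[e^{-\ell_0}\mid x]\le1-b^2/8+12\Delta^2$, and so

$$-\ln\mathbb E\,e^{-\ell_0}\ge\tfrac18\|b\|_2^2-12\|\Delta\|_2^2.\tag{3}$$

*The scores $\ell_k$ with $k\ge1$.* Let $\lambda=\lambda_k\le1/4$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$, together with Lemma 5, gives

$$\ln\mathbb E\,e^{\pm\lambda\,\mathrm{sgn}(u)\xi}\le\pm\lambda\,\mathbb E[\mathrm{sgn}(u)b]+2\beta\lambda^2+\tfrac\lambda2\|b\|_1.$$

Thus $\ln\mathbb E\,e^{\ell_k}\le\frac32\lambda\|b\|_1-\beta\lambda^2\le\|b\|_1^2/\beta$, which completes (a).

Next, $\mathrm{sgn}(u)b\ge|u|-|\Delta|\ge|b|-2|\Delta|$, and $2\lambda\|\Delta\|_1\le\beta\lambda^2+\|\Delta\|_1^2/\beta$. Therefore

$$-\ln\mathbb E\,e^{-\ell_k}\ge\tfrac\lambda2\|b\|_1-6\beta\lambda^2-\|\Delta\|_1^2/\beta.\tag{4}$$

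*The choice of $k$.* Let $X=\min\{\|b\|_1,\beta\}\sqrt{n/\beta}$, so that $n\Psi(q)=\max\{n\|b\|_2^2,X^2\}$.

If $X<32$ or $X^2\le n\|b\|_2^2$, take $k=0$. Then $n\Psi(q)/600\le n\|b\|_2^2/8+2$, and (3) proves (b).

Otherwise take $k=\lfloor X/32\rfloor$, so that $k\ge1$ and $k\ge X/64$. Since $X\le\sqrt{n\beta}$, we have $\lambda_k=k/\sqrt{n\beta}$. Also $2(k+1)\ln2\le3k^2$. By (4), the left side of (b) is at least

$$\tfrac12kX-9k^2-n\|\Delta\|_{(t)}^2\ \ge\ 7k^2-n\|\Delta\|_{(t)}^2\ \ge\ \frac{X^2}{600}-n\|\Delta\|_{(t)}^2.\qquad\square$$

**Proof of Theorem 3.** For $\theta$ and $\omega$ awake in round $j$, define the deterministic numbers

$$A_j(\theta)=7n\sum_{t\in I_j}\|q_{\theta,t}-\mathcal T_t^*q_{\theta,t}\|_{(t)}^2,\qquad B_j(\theta,\omega)=-\ln\mathbb E\big[1/E_j(\theta,\omega)\big].$$

Each product below runs over the rounds in which its candidate or test is awake.

*Two deterministic bounds.* By the definitions of $N_j$ and $Z_j$, both updates preserve the total awake weight. No weight can therefore exceed one, and

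$$\prod_j\frac1{N_jZ_j(\theta)}\le\frac1{p(\theta)},\qquad \prod_j\frac{E_j(\hat\theta_j,\omega)}{Z_j(\hat\theta_j)}\le\frac1{v(\omega)}.\tag{5}$$

*Two probabilistic bounds.* Let $\mathbb E_j$ denote expectation given the data and draws of the rounds before $j$. These determine $\bar p_j$ and $\bar v_j$, and are independent of the data of round $j$. Lemma 8(a) gives $\mathbb E_jZ_j(\theta)\le e^{A_j(\theta)}$. Averaging first over the draw of $\hat\theta_j$ gives

$$\mathbb E_j\Big[\frac{N_jZ_j(\hat\theta_j)\,e^{B_j(\hat\theta_j,\omega)}}{E_j(\hat\theta_j,\omega)}\Big]=\sum_\theta\bar p_j(\theta)\,e^{B_j(\theta,\omega)}\,\mathbb E\Big[\frac1{E_j(\theta,\omega)}\Big]=1.$$

By the tower property, both products in (6) have mean at most one. We apply Markov's inequality and take union bounds with weights $p$ and $v$. With probability at least $1-\delta$, for all $\theta$ and $\omega$,

$$\prod_jZ_j(\theta)e^{-A_j(\theta)}\le\frac2{\delta p(\theta)},\qquad \prod_j\frac{N_jZ_j(\hat\theta_j)\,e^{B_j(\hat\theta_j,\omega)}}{E_j(\hat\theta_j,\omega)}\le\frac2{\delta v(\omega)}.\tag{6}$$

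*Cancellation.* Let $\theta$ and $\omega=(\theta',\mathbf k)$ have the same group $U$. They are awake in the same rounds, and these rounds partition $U$. When we multiply the four inequalities in (5) and (6), all the factors $N_j$, $Z_j$ and $E_j$ cancel. What remains is

$$\sum_jB_j(\hat\theta_j,\omega)-\sum_{t\in U}2(k_t+1)\ln2\ \le\ \sum_jA_j(\theta)+2\ln\frac2{\delta\,p(\theta)p(\theta')}.$$

By independence of the transitions, the first sum equals

$$\sum_{t\in U}-n\ln\mathbb E_z\exp\big(-\ell_{k_t}(\hat Q_t,q_{\theta',t};z)\big),$$

where $z$ is a fresh transition of task $t$ and $\hat Q_t$ is held fixed. The inequality holds for all $\mathbf k$ at once. We may therefore choose each $k_t$ by Lemma 8(b), with $q=\hat Q_t$ and $g=q_{\theta',t}$. Rearranging and dividing by $n$ proves the theorem. $\square$

**Proof of Corollary 6.** We use three standard facts (Ledoux & Talagrand, 1991).

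- *Comparison:* an $L$-Lipschitz map between Euclidean spaces multiplies $G$ by at most $L$.
- *Minoration:* if the points of $Y$ are at mutual distance at least $r$, then $r\sqrt{\ln|Y|}\le c\,G(Y)$.
- *Symmetrization:* for independent $z_i$ and a class of tuples $\psi=(\psi_i)$, we have $\mathbb E\sup_\psi\sum_i(\mathbb E\psi_i(z_i)-\psi_i(z_i))\le\sqrt{2\pi}\,\mathbb E\,G(\{(\psi_i(z_i))_i\})$.

Set aside $n$ transitions per task. On these transitions define

$$\Phi(\mathbf q)=\big(q_t(x_{ti}),V_{q_t}(s'_{ti})\big)_{t\in U,\,i\le n},\qquad \hat\varrho(\mathbf q,\mathbf q')=\frac{\|\Phi(\mathbf q)-\Phi(\mathbf q')\|^2}{n|U|},$$

with the Euclidean norm. Let $\varrho=\mathbb E\hat\varrho$ and $\bar g=(1+A)\mathfrak g_U$. The maximum over actions is $1$-Lipschitz, and $G$ is subadditive over blocks of coordinates. Hence $G(\Phi(\mathcal Q_U))\le n|U|\bar g$.

Let $\mathcal N_U\subseteq\mathcal Q_U$ be a maximal set whose distinct elements satisfy $\hat\varrho\ge\bar g$. Minoration gives $\ln|\mathcal N_U|\le c\,n|U|\bar g$.

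The vector of the $n|U|$ per-transition terms of $\|\Phi(\mathbf q)-\Phi(\mathbf q')\|^2$ is a $4$-Lipschitz function of $(\Phi(\mathbf q),\Phi(\mathbf q'))$. Symmetrization and comparison give $\mathbb E\sup_{\mathbf q,\mathbf q'}(\varrho-\hat\varrho)\le c\bar g$. Changing one transition changes this supremum by at most $2/(n|U|)$. Apply McDiarmid's inequality with failure probability $\delta\varpi_U/2$ for each group. With probability at least $1-\delta/2$, for all covered $U$, every $\mathbf q\in\mathcal Q_U$ has some $\mathbf q'\in\mathcal N_U$ with

$$\frac1{|U|}\sum_{t\in U}\Big(\|q_t-q_t'\|_2^2+\|\mathcal T_t^*q_t-\mathcal T_t^*q'_t\|_2^2\Big)\le\varrho(\mathbf q,\mathbf q')\le c\bar g+c\sqrt{\frac{\Lambda_U}{n|U|}}.$$

The first inequality is Jensen's.

Run the estimator on the remaining data, with candidates $(U,\mathbf q)$ for $\mathbf q\in\mathcal N_U$ and weights $\varpi_U/|\mathcal N_U|$. Apply Theorem 3 with confidence $\delta/2$, conditionally on the data set aside. By the last display and the triangle inequality, the average of $\Psi_t(\hat Q_t)$ over $U$ is at most $c\,\mathcal E_U+c\Lambda_U/(n|U|)$. If $\Lambda_U\le n|U|$, the last term is absorbed in $\mathcal E_U$. Otherwise $\Psi_t\le1\le\mathcal E_U$. This proves the first claim. The second follows from Lemma 4 and the Cauchy–Schwarz inequality. $\square$

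### A.3 Lower bounds

**Lemma 9.** *Let $\gamma\in[\frac12,1)$, $\beta\in[1-\gamma,1]$, $\bar C\ge64$, and let $m,n\ge1$ be integers. There are distributions $\nu,\rho$, functions $q_\sigma$ indexed by $\sigma\in\{\pm1\}^m$, and a finite family of finite MDPs with the following properties.*

1. *Each MDP has $C\le\bar C$, drift at most $\beta$, and a parameter $\sigma$ such that $\mathcal T^*q_{\sigma'}=q_\sigma$ for all $\sigma'$.*
2. *If $\beta=1-\gamma$, then $\nu=\rho^\pi$ in each MDP, where $\pi(a\mid s)=\nu(a\mid s)$.*
3. *Under the uniform prior on the family, every learner with $n$ transitions has expected loss at least $c^{-1}\min\big\{1,\ H\sqrt{\bar C\min\{1,\beta\bar C\}\,m/n}\big\}$.*

*Proof.* **Parameters.** Let

$$\eta=1-\gamma,\quad \mu=\frac2{\bar C},\quad \varphi=\min\Big\{\frac12,\frac{\beta\bar C}{64}\Big\},\quad \alpha=\min\Big\{\frac\eta4,\sqrt{\frac{m\varphi}{1024\,n\mu}}\Big\},\quad N=4(n+1)^2.$$

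Then $\mu\le1/32$, $\eta\le\varphi$ and $\mu\varphi\le\beta/32$. Define also

$$\tau=\min\Big\{\gamma\mu\Big(1+\frac\varphi\eta\Big),\frac1{16}\Big\},\qquad \nu_+=\frac{2\mu(1+\gamma)}\gamma,$$

$$\nu_-=1-\nu_+-4\mu-2\tau,\qquad \kappa=\min\Big\{\frac{2\mu(\eta+\gamma\varphi)}{\gamma\nu_-},\ \eta\Big\}.$$

These satisfy $\tau\ge\mu$, $\ 4\mu\le\nu_+\le6\mu$, $\ \nu_-\ge1/2$ and $\nu_-\kappa\le6\mu\varphi$.

**The MDPs.** The actions are $\pm1$. There are $m$ disjoint copies of the following structure. Copy $i$ has a gate $o$, two absorbing states $\top$ and $\bot$, and $2N$ decision states. Of the decision states, $N$ are *slow*, with exit rate $e_s=\eta$, and $N$ are *fast*, with exit rate $e_s=\varphi$. An MDP of the family is specified by these partitions and by $\sigma\in\{\pm1\}^m$.

- The reward is $\eta$ at $\top$ and $0$ at $\bot$.
- At the gate, action $+1$ has reward $\eta/2$ and moves to a uniform slow state with probability $\eta$. Action $-1$ has reward $0$ and moves to a uniform fast state with probability $\kappa$. Otherwise the process stays at the gate.
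- At a decision state $s$, action $a$ has reward $\eta/2-\gamma\alpha$. It moves to $\top$ with probability $e_s/2+\sigma_ia\alpha$ and to $\bot$ with probability $e_s/2-\sigma_ia\alpha$. Otherwise the process stays at $s$.

The distribution $\nu$ picks a uniform copy. Within the copy, it gives mass $\nu_\pm$ to $(o,\pm1)$, mass $\mu/N$ to each decision state-action pair, and mass $\tau/2$ to each absorbing state-action pair. Let $\rho$ be $\nu$ conditioned on the gates. Neither distribution depends on $\sigma$ or on the partitions.

**Completeness.** On copy $i$, with $s$ a decision state, let

$$q_\sigma(o,+1)=\tfrac12,\qquad q_\sigma(o,-1)=\tfrac\gamma2,\qquad q_\sigma(\top,\cdot)=1,\qquad q_\sigma(\bot,\cdot)=0,$$

$$q_\sigma(s,a)=\tfrac12-\gamma\alpha(1-\sigma_ia).$$

For every $\sigma'$, the function $V_{q_{\sigma'}}$ equals $1$ at $\top$, $0$ at $\bot$ and $1/2$ elsewhere. Substitution gives $\mathcal T^*q_{\sigma'}=q_\sigma$, whatever the exit rates. In particular $Q^*=q_\sigma$.

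**Coverage and drift.** Consider any policy started from $\rho$, at any time. A given decision state has probability at most $1/(mN)$, because a trajectory enters at most one decision state, chosen uniformly within its type. Any other state has probability at most $1/m$. The corresponding state-action pairs have $\nu$-mass $\mu/(mN)$ and at least $\mu/(2m)$, respectively. Hence $C\le2/\mu=\bar C$.

The drift is at most

$$\Pr(s'\ne s)=\nu_+\eta+\nu_-\kappa+2\mu\eta+2\mu\varphi\le16\mu\varphi\le\beta.$$

This proves property 1.

**Occupancy.** Let $\beta=\eta$, so that $\mu\varphi\le\eta/32$. The first entry in the definition of $\tau$ is then at most $\mu+1/32\le1/16$. The first entry in the definition of $\kappa$ is at most $12\mu\varphi\le\eta$. Both minima equal their first entries, and so

$$2\mu(\eta+\gamma\eta)=\gamma\nu_+\eta,\qquad 2\mu(\eta+\gamma\varphi)=\gamma\nu_-\kappa,\qquad \eta\tau=\gamma\mu(\eta+\varphi).$$

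These identities say that $\mathrm{law}(s)-\gamma\,\mathrm{law}(s')$ vanishes on the slow, fast and absorbing states. The terms in $\alpha$ cancel because the two actions are equally likely at decision states. This signed measure has mass $\eta/m$ in each copy, so it is $\eta$ times the uniform law on the gates. This is the flow equation whose unique solution is the occupancy of $\pi(a\mid s)=\nu(a\mid s)$, and property 2 follows.

**The cost of a wrong sign.** For any policy, starting from $(s_0,a_0)\sim\rho$,

$$L(\pi)=\mathbb E\sum_{k\ge1}\gamma^k\big(V^*(s_k)-Q^*(s_k,a_k)\big).$$

The gap $V^*-Q^*$ equals $\eta/2$ for action $-1$ at a gate, and $2\gamma\alpha$ for action $-\sigma_i$ at a decision state of copy $i$. It is zero otherwise.

Fix a copy $i$ and a decision state $s^\circ$ in it. Consider the process started from $\rho$ conditioned on copy $i$, modified so that action $+1$ leaves the gate only to $s^\circ$, and $s^\circ$ has exit rate $\eta$. Stop the process when it leaves $\{o,s^\circ\}$. Let $W_{i,\pm}(\pi,s^\circ)$ be its expected discounted sum of gaps from time $1$, when $\sigma_i=\pm1$. These functions do not depend on the partitions. With $s^\circ$ uniform over the slow states of copy $i$, we have

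$$L(\pi)\ge\frac1m\sum_{i=1}^m\mathbb E_{s^\circ}W_{i,\sigma_i}(\pi,s^\circ).\tag{7}$$

The law of the stopped process does not depend on $\sigma_i$. Thus $W_{i,+}+W_{i,-}$ is the cost of $\pi$ in a two-state control problem, which charges $\eta$ for action $-1$ at the gate and $2\gamma\alpha$ for each step at $s^\circ$. The cost from $s^\circ$ is $2\gamma\alpha/(1-\gamma^2)\ge\alpha H/2$. From the gate, one of the two constant actions is optimal:

- Action $+1$ costs $\gamma/(1+\gamma)\ge1/3$ times the cost from $s^\circ$.
- Action $-1$ costs $\eta/(\eta+\gamma\kappa)\ge1/2$.

Both costs are at least $\alpha H/6$. At time $1$ the process is at the gate with probability at least $1/2$, and $\gamma\ge1/2$. Hence, for all $\pi$ and $s^\circ$,

$$W_{i,+}(\pi,s^\circ)+W_{i,-}(\pi,s^\circ)\ge\alpha H/24.\tag{8}$$

**The information about a sign.** Fix the signs other than $\sigma_i$, and draw the partitions uniformly. Let $\mathbb P_\pm$ be the joint law of the data and of $s^\circ$ when $\sigma_i=\pm1$. We claim that $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.

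First erase the names of the decision states from the data, keeping their copy indices. The resulting records are i.i.d. The sign $\sigma_i$ affects a record only when it starts from a decision state of copy $i$, which has probability $4\mu/m$. Given this event and the action, the state is slow or fast with equal probability. The record then moves to $\top$ and $\bot$ with probabilities $\bar e/2\pm\sigma_ia\alpha$, where $\bar e=(\eta+\varphi)/2\ge4\alpha$. The Kullback–Leibler divergence between the two laws of the erased data is therefore

$$n\cdot\frac{4\mu}m\cdot2\alpha\ln\frac{\bar e/2+\alpha}{\bar e/2-\alpha}\le n\cdot\frac{4\mu}m\cdot\frac{16\alpha^2}{\bar e}\le\frac{128\,n\mu\alpha^2}{m\varphi}\le\frac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

Now restore the names. Each transition involves at most one decision state, so at most $n+1$ names are drawn, counting $s^\circ$. Condition on the erased data and on the slow or fast type of each draw. The probability that two names coincide is at most $\binom{n+1}2/N\le1/8$. If none coincide, the names are uniform over the tuples of distinct states of the prescribed copies, because the law of the partitions is invariant under permutations within each copy. Each $\mathbb P_\pm$ is thus within $1/8$ of the law obtained by attaching uniform distinct names to the erased data. This operation does not depend on $\sigma_i$, so

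$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\tfrac18+\tfrac14+\tfrac18=\tfrac12.$$

**Conclusion.** Let $\hat\pi$ be the output of the learner. The functions $W_{i,\pm}$ are nonnegative, so (8) gives

$$\mathbb E_+W_{i,+}(\hat\pi,s^\circ)+\mathbb E_-W_{i,-}(\hat\pi,s^\circ)\ge\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big)\frac{\alpha H}{24}\ge\frac{\alpha H}{48}.$$

Averaging over the signs and using (7), the expected loss is at least $\alpha H/96$. Property 3 follows from the definition of $\alpha$ and from $\varphi\ge\min\{1,\beta\bar C\}/64$. $\square$

**Proof of Theorem 7.** (a) Let $(D_t)$ attain the maximum in $\mathcal R$, and put $m_t=d+\lfloor D_t\rfloor\ge(d+D_t)/2$. Draw the tasks independently from the families of Lemma 9, with $m=m_t$ for task $t$. Call the first $d$ signs of each task *private* and the remaining ones *shared*. The classes are as follows.

- $\mathcal W$ contains one map, which encodes the state-action pairs of all tasks injectively as real numbers.
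- $\mathcal H$ is indexed by the shared signs of all tasks. The map $h$ appends to the code of a pair the sign of its copy if that sign is shared, and $0$ otherwise.
- $\mathcal F$ is indexed by $d$ signs. The head $f$ decodes the task and the pair, and returns the value of $q_\sigma$ there. It reads the required sign from its own index if the sign is private, and from its input otherwise.

Then $|\mathcal W||\mathcal F|\le2^d$ and $|\mathcal H|\le2^D$. By property 1, every problem is admissible, with $h^*$ given by the true shared signs. Property 2 gives the claim about $\nu_t$.

The data of the other tasks are independent of task $t$, so for that task they amount to internal randomness of the learner. By property 3, its expected loss is at least $c^{-1}\min\{1,a_t\sqrt{m_t}\}$. Averaging over $t$ shows that the Bayes risk is at least $\mathcal R/c$, and hence so is the risk on some member of the family.

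(b) On an admissible problem, $\varepsilon_U=0$ for every group and $H_t^2\Gamma_t\le na_t^2$. Let $Y_t=L_t^2/a_t^2$, and let $c_0\ge1$ be the constant in (1).

Suppose that $d\ge\ln T$. Then $\ln\binom T{|U|}\le d|U|$, so with probability at least $1-\delta$,

$$\sum_{t\in U}Y_t\le c_0\big(2d|U|+D+\ln(2/\delta)\big)\qquad\text{for all }U.$$

The choice $U=\{t:Y_t>2c_0d\}$ gives $\sum_t(Y_t/c_0-2d)_+\le D+\ln(2/\delta)$. Hence there are $D_t\ge0$ with $\sum_tD_t\le D$ such that

$$Y_t\le c_0\big(2d+D_t+\ln(2/\delta)\big)\le c_0\big(2+\ln(2/\delta)\big)(d+D_t).$$

Since also $L_t\le1$, the average loss is at most $c\,\mathcal R\sqrt{2+\ln(2/\delta)}$.

If instead all the $a_t$ are equal, the same bound follows from (2) with $U=[T]$, by taking $D_t=D/T$ in the definition of $\mathcal R$.

In both cases the estimator does not depend on $\delta$, so integrating the tail bound gives an expected average loss of at most $c\mathcal R$. $\square$
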